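\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{Optimal Privacy in Graph Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph property tester reads a small random part of its input, and this randomness can be turned into differential privacy. Fichtenberger, Gentle, Mukherjee and Sen proved an edge-privacy amplification theorem for \emph{induced subgraph sampling}. They also showed that a $q$-query tester for dense $n$-vertex graphs can be made $\eps$-edge private with $\eps=O(q^2/n^2)$. We improve both results. First, we determine the optimal amplification rate for $\eps$-private mechanisms up to a factor $e^{\eps}$. For subgraphs of size $h$, it is smaller than the known rate by a factor $\Omega(\min\{h,1/\eps\})$. We then combine this theorem with the distance estimators of Carenini and Seth to make privacy \emph{independent of $q$}. With polynomial overhead in queries, every property has a canonical $\gamma$-tester with $\eps=(1+\zeta)\,2\ln(3/2)/(\gamma n^2)$, for any $\zeta>0$. The constant $2\ln(3/2)$ is optimal for every nontrivial property, even for algorithms that read the whole graph. Finally, for \emph{bipartiteness} in bounded-degree graphs, we lower the privacy parameter from $\widetilde O(1/\sqrt n)$ to $O(\log n/n)$ while keeping $\widetilde O(\sqrt n)$ queries.
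\end{abstract}

\section{Introduction}

Many large graphs record sensitive facts, such as who has met, paid or written to whom. An algorithm for such a graph should read little of it, and its answer should reveal little about any one relationship. Property testing addresses the first requirement and differential privacy (DP) the second. In this work, we ask how much privacy must be given up in order to read so little. We begin with the two notions.

\begin{definition}[Differential privacy \cite{DMNS06}]
Two graphs on $[n]$ are \emph{edge-neighbors} if they differ in one pair of vertices, and \emph{node-neighbors} if all pairs in which they differ share a vertex. A randomized algorithm $\cA$ is $(\eps,\delta)$-edge-DP (resp.\ node-DP) if
$\Pr[\cA(G)\in O]\le e^{\eps}\Pr[\cA(G')\in O]+\delta$
for all edge-neighbors (resp.\ node-neighbors) $G,G'$ and all events $O$. We omit $\delta$ when it is $0$.
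\end{definition}

A \emph{graph property} $\Pi$ is an isomorphism-closed set of graphs. We write $\dist_\Pi(G)$ for the least number of edge modifications that put $G$ in $\Pi$. This number is divided by $n^2$ in the dense model, and by $dn$ in the model of graphs with maximum degree at most $d$.

\begin{definition}[Graph property tester \cite{GGR98,PRR06}]
A \emph{$(\gamma_1,\gamma_2)$-tester} for $\Pi$ with error $\beta$ has query access to $G$. With probability at least $1-\beta$, it accepts if $\dist_\Pi(G)\le\gamma_1$ and rejects if $\dist_\Pi(G)>\gamma_2$. It is \emph{tolerant} if $\gamma_1>0$. A \emph{$\gamma$-tester} is a $(0,\gamma)$-tester. Unless specified, $\beta=1/3$.
\end{definition}

The link between the two is \emph{privacy amplification by subsampling}: an edge that is rarely seen can rarely affect the answer. The private testers known so far rest on this fact alone, so their privacy parameter is proportional to the fraction of the graph that they read. The harder a property is to test, the worse its privacy guarantee. An algorithm that reads everything has no such dependence, because it can add Laplace noise to $\dist_\Pi(G)$. We show that in the dense model, sublinear testers can match this algorithm.

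\paragraph{Prior Work.}
Dwork and Tankala \cite{DT26} showed that constant-query testable properties of dense graphs have constant-query testers that are $O(1/n)$-node-DP, with a constant depending on the property and on $\gamma$. Fichtenberger, Gentle, Mukherjee and Sen \cite{FGMS26} proved amplification theorems for induced subgraphs, random walks and $k$-discs, and derived private testers in both models. Theirs are the best bounds we know of for the problems studied here, and we compare with them after each result.

We also draw on two recent non-private advances. Carenini and Seth \cite{CS26} converted dense graph testers into distance estimators with polynomial loss, improving on \cite{FN07,GKS23}. We use their theorem as a black box. Yoshida \cite{Yos26} gave a tolerant bipartiteness tester based on bidirectional PageRank, and our bounded-degree tester is of the same kind.

\subsection{Our Results}

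Our main results are a sharp amplification theorem for induced subgraph sampling and a private canonical tester with optimal privacy. We state these first and then turn to bounded-degree graphs. The notation $\widetilde O(\cdot)$ hides polylogarithmic factors, and subscripts list parameters treated as constants.

\paragraph{Private property testing in the dense graph model.}
The induced subgraph sampler picks $\ell$ disjoint random blocks of $h$ vertices and returns the graphs that they induce. A fixed pair of vertices falls inside a block with probability
\[
\eta=\frac{\ell h(h-1)}{n(n-1)}.
\]
Fix $\eps>0$. We say that the sampler \emph{amplifies at rate $p$} if, for every $\delta$, it turns every $(\eps,\delta)$-edge-DP mechanism into an algorithm that is
\[
\bigl(\ln(1+p(e^{\eps}-1)),\;p\delta\bigr)\text{-edge-DP}.
\]
This is the guarantee obtained by sampling a fraction $p$ of the rows of a database \cite{BBG18}. Let $p^*$ be the least valid rate.

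\begin{theorem}[Sharp edge-DP privacy amplification, Informal version of Theorems~\ref{thm:amp} and~\ref{thm:tight}]\label{thm:ampintro}
For all $n,\ell,h,\eps$, we have $e^{-\eps}p\le p^*\le p$, where $p$ is given explicitly by \eqref{eq:rate} and satisfies
\[
p\le\min\{1,\ \eta\, e^{(2h-3)\eps}\}.
\]
Moreover, $p^*=(1+o(1))\,\eta\,e^{(2h-4)\eps}$ as $n\to\infty$ with $\ell,h,\eps$ fixed.
\end{theorem}

In this language, the rate proved in \cite[Theorem 1.5]{FGMS26} is
\[
\eta\,\frac{e^{2(h-1)\eps}-1}{e^{\eps}-1}=\eta\sum_{j=0}^{2h-3}e^{j\eps}.
\]
Our bound keeps only the last of these $2h-2$ terms. It improves both privacy parameters for every $h\ge2$ and $\eps>0$, and the rates differ by a factor of at least $(1-1/e)\min\{2h-2,1/\eps\}$. When $h\eps\to0$, our rate is $(1+o(1))\eta$, as if the pairs had been sampled like rows of a database. This is the regime needed for our second result.

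\begin{theorem}[Optimally private canonical tester, Informal version of Theorems~\ref{thm:canonical} and~\ref{thm:lower}]\label{thm:canintro}
Let $\Pi$ be a graph property with $\gamma$-testers of query complexity $q(n,\gamma)$ for all $\gamma$. Let $\beta\le1/3$ and
\[
\eps^*=\frac{2\ln(1/(2\beta))}{\gamma n^2}.
\]
\begin{itemize}
\item For every $\zeta\in(0,1]$, there is a $(1+\zeta)\eps^*$-edge-DP canonical $\gamma$-tester for $\Pi$ with error $\beta$. It makes $\poly(q(n,c\zeta\gamma),1/(\zeta\gamma),\log(1/\beta))$ queries, where $c>0$ is absolute. It is also $O(\log(1/\beta)/(\gamma n))$-node-DP.
\item If some $n$-vertex graph is in $\Pi$ and another is $\gamma$-far from $\Pi$, then every $\eps$-edge-DP $\gamma$-tester with error $\beta$ has $\eps\ge(1-3/(\gamma n^2))\eps^*$, however many queries it makes.
\end{itemize}
\end{theorem}

The canonical tester of \cite[Theorem 1.6]{FGMS26} makes $O(q^2)$ queries, and has privacy $O(q^2/n^2)$ for edges and $O(q/n)$ for nodes. Theorem~\ref{thm:canintro} spends polynomially more queries and removes $q$ from both privacy bounds. It also replaces the factor $1/\beta$ in \cite[Theorem 3.7]{FGMS26} by $\log(1/\beta)$.

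Testing $H$-freeness shows how large the gain can be. The tester of \cite[Theorem 1.7]{FGMS26} has privacy of order $|V(H)|^2/(\phi n^2)$, where $\phi$ comes from the graph removal lemma. For non-bipartite $H$, the quantity $1/\phi$ is superpolynomial in $1/\gamma$ \cite{Alo02}. Our bound is $O(1/(\gamma n^2))$, with a constant independent of $H$.

The formal theorem covers tolerant testers, and it applies to all graph partition properties since these are testable \cite{GGR98}. Both were suggested as future work in \cite[Section 1.3]{FGMS26}. It follows from a result on private estimation of general graph parameters (Theorem~\ref{thm:estimate}).

\paragraph{Private property testing in the bounded-degree model.}
The random walk theorem of \cite{FGMS26} charges for every step of every walk. Testing bipartiteness takes $\widetilde\Theta(\sqrt n)$ queries \cite{GR99,GR02}, so the resulting privacy parameter is $\widetilde O_{\gamma,d}(1/\sqrt n)$ \cite[Theorem 1.9]{FGMS26}. We pay only for the expected length of $O(1/\gamma)$ walks.

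\begin{theorem}[Private bipartiteness tester in bounded-degree graphs, Informal version of Theorem~\ref{thm:bip}]\label{thm:bipintro}
Bipartiteness has a $\gamma$-tester that makes $\widetilde O_{\gamma,d}(\sqrt n)$ queries and is $O_{\gamma,d}(\log n/n)$-DP for both edges and nodes.
\end{theorem}

By Theorem~\ref{thm:lower}, this privacy parameter is optimal up to the factor $\log n$.

\subsection{Technical Overview}

Our dense tester is Algorithm~\ref{alg:template}. It runs the Laplace mechanism for the whole graph, but on a stand-in built from a sample. The non-private tester appears only in the analysis, where it determines the sample size $m$.

\begin{algorithm}[ht]
\caption{Private canonical tester}\label{alg:template}
\KwIn{Query access to $G$, property $\Pi$, thresholds $\gamma_1<\gamma_2$, sample size $m$, noise scale $b$.}
\KwOut{\texttt{Accept} or \texttt{Reject}}
Query the subgraph $y$ induced by $m$ random distinct vertices of $G$.

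Blow $y$ up to an $n$-vertex graph $y^{\uparrow}$.

\texttt{Accept} if and only if $\dist_\Pi(y^{\uparrow})+\Lap(b)\le(\gamma_1+\gamma_2)/2$.
\end{algorithm}

\paragraph{Induced subgraph sampling.}
Let $G$ and $G'$ differ in the pair $\{x_1,x_2\}$, and call this pair \emph{exposed} if it falls inside a block. The privacy loss depends on two things. One is how much the pair matters when it is exposed, which is governed by $\eps$. The other is how strongly the output can indicate that it was exposed. This is governed by roughly $2h\eps$, since replacing $x_1$ and $x_2$ changes about $2h$ sampled pairs.

The proof in \cite{FGMS26} passes both through the advanced joint convexity inequality of \cite{BBG18}, at the larger parameter. We keep their three-case coupling but bound the two effects separately, so that group privacy enters only the rate. A graph in which $x_1$ and $x_2$ are adjacent to all other vertices shows that the remaining loss is real.

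\paragraph{Blowing up a sample.}
One pair of $y$ controls about $(n/m)^2$ pairs of $y^{\uparrow}$, while a pair of $G$ is exposed with probability about $(m/n)^2$. By Theorem~\ref{thm:ampintro}, these factors cancel once $m\gg\eps n^2$. So \emph{any} $\eps$-edge-DP algorithm keeps almost the same privacy when run on $y^{\uparrow}$ in place of $G$. With the earlier rate, this argument would lose a factor of about $2m$.

That a blown-up sample resembles the original graph is a familiar idea from graph limits \cite{BCLSV08}. We need a quantitative form of it. A $Q$-query estimator can hardly tell $y^{\uparrow}$ from $G$ when $m\gg Q^2$. As it is correct on both, they have nearly the same distance to $\Pi$.

\paragraph{Random walk sampling.}
We define a statistic $F(G)$ that measures how much the endpoints of even and odd walks overlap. It depends only on the law of a single walk from each start vertex, so one edge changes it by $O_{\gamma,d}(\log n/n)$. An ordinary estimate of $F(G)$ would not inherit this stability, because its bias could vary far more between neighboring graphs. We therefore use $\widetilde O(\sqrt n)$ queries to toss a coin whose probability of heads is $F(G)$ up to $O(1/n)$. The tester sees only a few such coins.

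\subsection{Discussion}

\paragraph{The cost in queries.}
Theorem~\ref{thm:canintro} uses testers at a smaller proximity parameter, and it does not bound running time. Some passage from testing to tolerant testing is unavoidable. By group privacy, a $C/(\gamma n^2)$-edge-DP tester rejects graphs at distance at most $\gamma/(4C)$ from $\Pi$ with probability at most $e^{1/4}/3<1/2$. We do not know the least possible query overhead.

\paragraph{Privacy in the bounded-degree model.}
As in \cite{FGMS26}, privacy in this model is among graphs that obey the degree bound. Lower bounds for tolerant bipartiteness testing \cite{CKKMP18} suggest that the factor $\log n$ in Theorem~\ref{thm:bipintro} cannot be removed entirely with $\widetilde O(\sqrt n)$ queries. We do not improve the $k$-disc or hyperfinite results of \cite{FGMS26}. It would be interesting to know whether hyperfinite properties admit an analogue of Theorem~\ref{thm:canintro}.

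\subsection{Additional Related Works}

\paragraph{Privacy Amplification.}
Tight amplification bounds for databases appear in \cite{BBG18}, and their interaction with group privacy is studied in \cite{SSKG24}. In those settings the sampled units are the protected records. Here vertices are sampled and pairs are protected.

\paragraph{Differential Privacy in Graphs.}
Blocki, Grigorescu, Mukherjee and Zhou \cite{BGMZ23} make approximation algorithms private by adding noise that also covers the approximation error. In Theorem~\ref{thm:estimate}, the noise depends only on the sensitivity of the parameter. The sensitivity of personalized PageRank has been used for private release in \cite{EMPTZ22}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:dense} treats dense graphs and Section~\ref{sec:bounded} treats bounded-degree graphs. The appendix contains the soundness proof for the random walk statistic and the lower bounds for testers.

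\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected, and $n\ge2$. We assume that $\Pi$ contains an $n$-vertex graph, since otherwise a tester can always reject. For distinct vertices $v_1,\dots,v_m$, let $G[v_1,\dots,v_m]$ be the graph on $[m]$ in which $ij$ is an edge exactly when $v_iv_j\in E(G)$. We write $\TV$ for total variation distance, $\KL$ for relative entropy and $\Ent$ for entropy, using natural logarithms.

\paragraph{Differential Privacy.}
Privacy concerns the output of an algorithm and not its queries. We use two standard facts \cite{DMNS06}. By \emph{group privacy}, the output probabilities of an $\eps$-DP algorithm change by a factor of at most $e^{k\eps}$ along a path of $k$ neighboring steps. For the \emph{Laplace mechanism}, let $\Lap(b)$ have density $e^{-|x|/b}/(2b)$, so that each tail beyond $t\ge0$ has mass $e^{-t/b}/2$. If $f$ has \emph{sensitivity} $\Delta$, meaning that one edge changes it by at most $\Delta$, then $f(G)+\Lap(b)$ is $(\Delta/b)$-edge-DP.

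\paragraph{The dense-graph model.}
A query asks whether a pair of vertices is an edge. An algorithm is \emph{canonical} if it queries the subgraph induced by a uniformly random vertex set of a fixed size, and its output depends only on that subgraph and on fresh randomness.

A \emph{graph parameter} is an isomorphism-invariant real function $f$. An \emph{$\alpha$-estimator} for $f$ outputs, on every $G$, a number within $\alpha$ of $f(G)$ with probability at least $2/3$. An estimator with $Q\le n/2$ queries can be taken to be a randomized function of $G[u_1,\dots,u_{2Q}]$, where the $u_i$ are uniformly random distinct vertices. To see this, run it on a random relabeling of $G$, and choose the image of each vertex when it is first touched \cite{GT03}. We take all query bounds to be at least $1$.

\begin{theorem}[{Testing implies estimation \cite[Theorem 2]{CS26}}]\label{thm:CS}
There is an absolute constant $c_0>0$ with the following property. If $\Pi$ has a $\gamma$-tester with $q(\gamma)$ queries for every $\gamma\in(0,1)$, then for every $\alpha\in(0,1)$ the parameter $\dist_\Pi$ has an $\alpha$-estimator with $\poly(q(c_0\alpha),1/\alpha)$ queries.
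\end{theorem}

Distances in \cite{CS26} are normalized by $\binom n2$, which affects only constants. The polynomial does not depend on $\Pi$, and algorithms are given $n$. Hence the theorem also applies to query bounds $q(n,\gamma)$. For each $n$, apply it to the property that agrees with $\Pi$ on $n$-vertex graphs and contains all graphs of other orders.

\paragraph{The bounded-degree model.}
All graphs have maximum degree at most $d$. A query $(v,i)$ returns the $i$-th neighbor of $v$, or reports that there is none. Our guarantees hold for arbitrary orderings of the adjacency lists, which may be unrelated in two neighboring graphs. We use the following rounding tool.

\begin{lemma}[Correlated sampling \cite{KT02,Hol09}]\label{lem:corr}
For every finite family $(\pi_a)$ of distributions on a finite set, there are jointly distributed variables $Z_a\sim\pi_a$ such that $\Pr[Z_a\ne Z_{a'}]\le2\,\TV(\pi_a,\pi_{a'})$ for all $a,a'$.
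\end{lemma}

\section{Private Testers for Dense Graphs}\label{sec:dense}

We first prove the amplification theorem and its lower bound. We then apply it to blown-up samples to obtain private estimators and the canonical tester.

\begin{definition}[Induced subgraph sampling \cite{FGMS26}]
Let $\ell\ge1$, $h\ge2$ and $N=\ell h\le n$. The sampler $\cS_{\ell,h}$ draws a uniformly random sequence $v_1,\dots,v_N$ of distinct vertices. It returns $y=(y_1,\dots,y_\ell)$, where $y_i=G[v_{(i-1)h+1},\dots,v_{ih}]$. The distance between two $\ell$-tuples of graphs on $[h]$ is $\sum_i|E(y_i)\triangle E(y_i')|$. A mechanism on such tuples is edge-DP if it is DP with respect to tuples at distance $1$.
\end{definition}

A fixed pair of vertices is exposed with probability $\eta$. Otherwise, neither vertex is sampled, exactly one is sampled, or both are sampled in different blocks. We call these \emph{types} $0$, $1$ and $2$. Their probabilities are
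\[
\eta_0=\frac{(n-N)(n-N-1)}{n(n-1)},\qquad
\eta_1=\frac{2N(n-N)}{n(n-1)},\qquad
\eta_2=\frac{N(N-h)}{n(n-1)}.
\]

\begin{theorem}[Edge-privacy amplification for induced subgraph sampling]\label{thm:amp}
Let $\cM$ be $(\eps,\delta)$-edge-DP with $\eps>0$ and any output domain. Put
\begin{equation}\label{eq:rate}
p=\frac{\eta}{\eta+\eta_1e^{-(h-2)\eps}+\eta_0e^{-(2h-4)\eps}+\eta_2e^{-(2h-3)\eps}}.
\end{equation}
Then $\cM\circ\cS_{\ell,h}$ is $\bigl(\ln(1+p(e^\eps-1)),\,p\delta\bigr)$-edge-DP. Moreover, $p\le\min\{1,\eta e^{(2h-3)\eps}\}$.
\end{theorem}

\begin{proof}
The last claim holds because $\eta+\eta_0+\eta_1+\eta_2=1$. For the first, fix an event $O$ and define
\[
w(y)=\Pr[\cM(y)\in O]+\frac{\delta}{e^\eps-1}.
\]
The privacy of $\cM$ gives $w(y)\le e^\eps w(y')$ for tuples at distance $1$. Hence $w(y')\ge e^{-k\eps}w(y)$ for tuples at distance at most $k$.

Let $G,G'$ differ in the pair $\{x_1,x_2\}$, with either graph containing the edge. Generate both samples from one uniform bijection $\sigma$ from positions $[n]$ to vertices, by setting $v_i=\sigma(i)$. Denote them by $y(\sigma)$ and $y'(\sigma)$. They are at distance $1$ when the pair is exposed, and equal otherwise. Let $W$ and $W'$ be the expectations of $w(y(\sigma))$ and $w(y'(\sigma))$ given exposure. Let $W_t$ be their common expectation given type $t$; we ignore types of probability zero. We claim that
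\begin{equation}\label{eq:compare}
W'\ge e^{-\eps}W,\quad W_1\ge e^{-(h-1)\eps}W,\quad W_0\ge e^{-(2h-3)\eps}W,\quad W_2\ge e^{-(2h-2)\eps}W.
\end{equation}

The first inequality is immediate. The others use the coupling of \cite[Appendix A]{FGMS26}, which we rederive in terms of positions. Draw $\sigma$ conditioned on exposure, and let $i,j$ be the positions of $x_1,x_2$. Choose a permutation $\xi$ of the positions, depending only on $(i,j)$ and fresh randomness, as follows.
\begin{itemize}
\item \textbf{Type 1:} $\xi$ swaps a uniform element of $\{i,j\}$ with a uniform position outside $[N]$.
\item \textbf{Type 0:} $\xi$ swaps $i$ with $u$ and $j$ with $u'$, where $(u,u')$ is a uniform ordered pair of distinct positions outside $[N]$.
\item \textbf{Type 2:} $\xi$ swaps $j$ with a uniform position of $[N]$ outside the block of $i$.
\end{itemize}
Each of $i$ and $j$ is uniform on $[N]$. So in each case $(\xi(i),\xi(j))$ is uniform among the ordered pairs of positions of the required type. Given $i,j,\xi$, the bijection $\sigma\circ\xi$ is uniform among those that place $x_1,x_2$ at $\xi(i),\xi(j)$. Thus $\sigma\circ\xi$ is a uniform bijection conditioned on that type.

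The tuples $y(\sigma)$ and $y(\sigma\circ\xi)$ can differ only in pairs that lie inside a block and contain a position moved by $\xi$. In the three cases there are $h-1$, $2h-3$ and $2h-2$ such pairs, respectively. This proves \eqref{eq:compare}.

Write $A=\E\,w(y(\sigma))$ and $A'=\E\,w(y'(\sigma))$. By \eqref{eq:compare} and \eqref{eq:rate},
\[
A'=\eta W'+\eta_1W_1+\eta_0W_0+\eta_2W_2\ \ge\ \frac{\eta}{p}\,e^{-\eps}W.
\]
Only exposed samples contribute to $A-A'$, so
\[
A-A'=\eta(W-W')\le(e^\eps-1)\,\eta\,e^{-\eps}W\le p(e^\eps-1)A'.
\]
Substituting the definition of $w$ yields
\[
\Pr[\cM(\cS_{\ell,h}(G))\in O]\le\bigl(1+p(e^\eps-1)\bigr)\Pr[\cM(\cS_{\ell,h}(G'))\in O]+p\delta.\qedhere
\]
\end{proof}

The exponential dependence on $h\eps$ that remains in \eqref{eq:rate} is necessary, even for mechanisms that output one bit.

\begin{theorem}[Lower bound on the amplification rate]\label{thm:tight}
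For all $n,\ell,h$ as above and all $\eps>0$, there is an $\eps$-edge-DP mechanism $\cM$ with binary output such that $\cM\circ\cS_{\ell,h}$ is not $\eps'$-edge-DP for any $\eps'<\ln(1+p_-(e^\eps-1))$, where
\[
p_-=\frac{\eta}{\eta+\eta_1e^{-(h-3)\eps}+(\eta_0+\eta_2)e^{-(2h-4)\eps}}\ \ge\ e^{-\eps}p.
\]
\end{theorem}

\begin{proof}
Define
\[
\Phi(y)=\max_{i\in[\ell]}\Bigl(|E(y_i)|-\sum_{j\ne i}|E(y_j)|\Bigr).
\]
Changing one pair changes $\Phi$ by at most $1$. Let $\cM(y)$ output $1$ with probability $\kappa e^{\eps\Phi(y)}$, where $\kappa>0$ is small enough that this never exceeds $1/2$. If $u,u'$ are these probabilities at neighboring tuples, then $u'\le e^\eps u$. Since $u\le1-u'$, we also have
\[
1-u\le(1-u')+(e^\eps-1)u\le e^\eps(1-u').
\]
So $\cM$ is $\eps$-edge-DP.

Let $G$ consist of all edges meeting $\{x_1,x_2\}$, and let $G'$ be $G$ without $x_1x_2$. Under exposure, $\Phi$ equals $2h-3$ for $G$ and $2h-4$ for $G'$. In type $1$, one block is a star and the others are empty, so $\Phi=h-1$. In type $0$ all blocks are empty, and in type $2$ exactly two are stars and the others are empty. In both cases $\Phi=0$. The ratio between the probabilities of output $1$ on $G$ and on $G'$ is therefore
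\[
\frac{\eta e^{(2h-3)\eps}+\eta_1e^{(h-1)\eps}+\eta_0+\eta_2}{\eta e^{(2h-4)\eps}+\eta_1e^{(h-1)\eps}+\eta_0+\eta_2}=1+p_-(e^\eps-1).
\]
Comparing denominators term by term gives $p_-\ge e^{-\eps}p$.
\end{proof}

As $n\to\infty$ with $\ell,h,\eps$ fixed, $\eta_0\to1$. So both $p/\eta$ and $p_-/\eta$ tend to $e^{(2h-4)\eps}$, which completes the proof of Theorem~\ref{thm:ampintro}.

\begin{remark}[When amplification stops]
Let $\ell=1$ and $\eps\le1$. Then $\eta=\Theta(h^2/n^2)$, $\eta_2=0$, and the denominator in \eqref{eq:rate} is at most $e^4(h/n+e^{-h\eps})^2$. Hence $p^*=\Theta(\min\{1,h^2e^{2h\eps}/n^2\})$. In the worst case, sampling gains only a constant factor once $h\eps\ge\ln(n/h)$.
\end{remark}

\subsection{The Private Canonical Tester}

\begin{definition}[Blow-up]
For $2\le m\le n$, fix a partition of $[n]$ into classes $C_1,\dots,C_m$, each of size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. The \emph{blow-up} $y^{\uparrow}$ of a graph $y$ on $[m]$ is the graph on $[n]$ that joins $u\in C_i$ to $u'\in C_j$ exactly when $ij\in E(y)$. We write $G_m$ for the blow-up of the random graph $\cS_{1,m}(G)$.
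\end{definition}

The next two lemmas show that replacing $G$ by $G_m$ preserves privacy and accuracy.

\begin{lemma}[Privacy of the blow-up]\label{lem:blowpriv}
If $\cA$ is $\eps$-edge-DP on $n$-vertex graphs, then $G\mapsto\cA(G_m)$ is $\eps'$-edge-DP with
\[
\eps'=\eps\,(1+m/n)^2\exp(8\eps n^2/m).
\]
\end{lemma}

\begin{proof}
Let $k=\lceil n/m\rceil$, so that $k\le(n+m)/m\le2n/m$. By group privacy, $y\mapsto\cA(y^{\uparrow})$ is $\eps_1$-edge-DP with $\eps_1=k^2\eps$. Apply Theorem~\ref{thm:amp} with $\ell=1$ and $h=m$. Since $\eta\le m^2/n^2$ and $e^{\eps_1}-1\le\eps_1e^{\eps_1}$, the resulting privacy parameter is at most
\[
\eta\,e^{(2m-3)\eps_1}(e^{\eps_1}-1)\le\frac{m^2k^2}{n^2}\,\eps\,e^{2mk^2\eps}\le\eps'.\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy of the blow-up]\label{lem:blowacc}
Let $f$ be a graph parameter that has an $\alpha$-estimator with $Q$ queries on $n$-vertex graphs. If $8Q^2\le m\le n$, then for every $G$,
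\[
\Pr\bigl[|f(G_m)-f(G)|>2\alpha\bigr]\le\exp\bigl(-m/(4608\,Q^2)\bigr).
\]
\end{lemma}

\begin{proof}
Let $s=2Q$. Take the estimator to be a randomized function of the graph induced by random distinct vertices $u_1,\dots,u_s$. For a sequence $v=(v_1,\dots,v_m)$ of distinct vertices, let $U(v)$ be the probability that the estimator, run on $G[v]^{\uparrow}$, outputs a number within $\alpha$ of $f(G)$. Its output is within $\alpha$ of $f(G[v]^{\uparrow})$ with probability at least $2/3$. If $U(v)>1/3$, these two events intersect, and so $|f(G[v]^{\uparrow})-f(G)|\le2\alpha$. It remains to bound $\Pr[U\le1/3]$ for uniform $v$.

Two random distinct vertices share a class with probability at most $(\lceil n/m\rceil-1)/(n-1)\le1/m$. So $u_1,\dots,u_s$ lie in distinct classes $C_{i_1},\dots,C_{i_s}$ with probability at least $1-s^2/(2m)\ge3/4$. In that case the estimator sees $G[v_{i_1},\dots,v_{i_s}]$. Over the choice of $v$, this is distributed exactly as its view when run on $G$. Therefore $\E\,U\ge\frac34\cdot\frac23=\frac12$.

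The coordinate $v_i$ affects the view only if some $u_j$ lies in $C_i$, which has probability at most $2s/m$. Now reveal $v_1,\dots,v_m$ in order. Given $v_1,\dots,v_{i-1}$, consider two candidates $x,x'$ for $v_i$. Exchanging the names $x$ and $x'$ is a bijection between their completions, and it alters at most two coordinates. So the Doob martingale of $U$ has increments at most $4s/m$ in absolute value. By Azuma's inequality,
\[
\Pr[U\le1/3]\le\exp\Bigl(-\frac{(1/6)^2}{2m(4s/m)^2}\Bigr)=\exp\Bigl(-\frac{m}{4608\,Q^2}\Bigr).\qedhere
\]
\end{proof}

Together, the lemmas give a sampling algorithm that adds almost the same noise as the Laplace mechanism on the whole graph.

\begin{theorem}[Private estimation of graph parameters]\label{thm:estimate}
Let $f$ be a graph parameter with sensitivity $\Delta>0$ that has an $\alpha$-estimator with $Q$ queries on $n$-vertex graphs. Let $\eps>0$, $\zeta\in(0,1]$ and $\beta\in(0,1/2]$. There is a canonical $\eps$-edge-DP algorithm that samples
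\[
O\Bigl(\frac{Q^2\log(1/\beta)}{\zeta}+\frac{\eps n^2}{\zeta^2}\Bigr)
\]
vertices and outputs $\hat f+\Lap((1+\zeta)\Delta/\eps)$. Here the noise is independent of $\hat f$, and $|\hat f-f(G)|\le2\alpha$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Let $m=\lceil\max\{4608\,Q^2\ln(1/\beta),\ 32\eps n^2/\zeta\}\rceil$. If $n<8m/\zeta$, read all of $G$ and let $\hat f=f(G)$. All claims then hold by the Laplace mechanism.

Otherwise, let $\hat f=f(G_m)$. Lemma~\ref{lem:blowacc} gives the accuracy. Adding the stated noise to $f$ is $\eps/(1+\zeta)$-edge-DP. By Lemma~\ref{lem:blowpriv}, the privacy parameter of our algorithm is at most
\[
\frac{\eps}{1+\zeta}\exp\Bigl(\frac{2m}{n}+\frac{8\eps n^2}{m}\Bigr)\le\frac{\eps\,e^{\zeta/2}}{1+\zeta}\le\eps.\qedhere
\]
\end{proof}

We can now analyze Algorithm~\ref{alg:template}. As in the last proof, small graphs are read in full.

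\begin{theorem}[Optimally private canonical tester]\label{thm:canonical}
There is an absolute constant $c>0$ such that the following holds. Let $\Pi$ have a $\gamma'$-tester with $q(n,\gamma')$ queries for every $\gamma'\in(0,1)$. Let $0\le\gamma_1<\gamma_2\le1$, $\gamma=\gamma_2-\gamma_1$, $\beta\in(0,1/3]$ and $\zeta\in(0,1]$, and put
\[
\eps=(1+\zeta)\,\frac{2\ln(1/(2\beta))}{\gamma n^2}.
\]
Then $\Pi$ has a canonical $(\gamma_1,\gamma_2)$-tester with error $\beta$ that is $\eps$-edge-DP and $n\eps$-node-DP. Its query complexity is $\poly(q(n,c\zeta\gamma),1/(\zeta\gamma),\log(1/\beta))$.
\end{theorem}

\begin{proof}
Let $\Lambda=\ln(1/(2\beta))\ge\ln(3/2)>2/5$ and $\alpha=\zeta\gamma/32$. The parameter $\dist_\Pi$ has sensitivity $1/n^2$. By Theorem~\ref{thm:CS}, it has an $\alpha$-estimator with $Q=\poly(q(n,c_0\alpha),1/\alpha)$ queries. Apply Theorem~\ref{thm:estimate} with $\zeta/3$ in place of $\zeta$ and $\beta\zeta/20$ in place of $\beta$. Accept if the output is at most $(\gamma_1+\gamma_2)/2$.

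Edge privacy is preserved by post-processing. Node-neighbors differ in fewer than $n$ pairs, so node privacy follows from group privacy. Since $\eps n^2\le4\Lambda/\gamma$, the query complexity is as claimed with $c=c_0/32$.

The noise scale $b$ satisfies
\[
\frac1b=\frac{1+\zeta}{1+\zeta/3}\cdot\frac{2\Lambda}{\gamma}\ge\Bigl(1+\frac\zeta2\Bigr)\frac{2\Lambda}{\gamma}.
\]
Suppose that $|\hat f-\dist_\Pi(G)|\le2\alpha$. An error then requires noise of magnitude at least $\gamma/2-2\alpha=(1-\zeta/8)\gamma/2$ in one specified direction. Since $(1+\zeta/2)(1-\zeta/8)\ge1+\zeta/4$, this has probability at most
\[
\tfrac12e^{-\Lambda(1+\zeta/4)}=\beta e^{-\Lambda\zeta/4}\le\beta e^{-\zeta/10}\le\beta(1-\zeta/20).
\]
Adding the probability $\beta\zeta/20$ that $\hat f$ is inaccurate gives error at most $\beta$.
\end{proof}

\section{Private Testers for Bounded-Degree Graphs}\label{sec:bounded}

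We define a random walk statistic, show that it is stable, and turn it into a coin. The non-private ingredients, Lemmas~\ref{lem:sound} and~\ref{lem:coin}, are variants of known arguments, and we claim no novelty for them. Fei and Rubinfeld \cite{FR26} showed that walks of logarithmic length suffice to test bipartiteness. Yoshida \cite{Yos26} uses bidirectional PageRank \cite{LBG15} to sample a second label (here, a parity) after a first walk. We prove the forms we need because privacy requires control of the output probability to within $O(1/n)$.

Fix $\gamma\in(0,1]$, and set
\[
\rho=\frac{\gamma^2}{100\ln(2n)},\qquad\tau=\frac{\gamma}{2n}.
\]

\begin{definition}[Parity walk]
The state space is $\cX=[n]\times\{0,1\}$. For $a=(v,j)$, let $\bar a=(v,1-j)$. A step from $(v,j)$ picks $i\in[d]$ uniformly. It moves to $(u,1-j)$ if $u$ is the $i$-th neighbor of $v$, and stays put if there is no such neighbor. Let $P$ be the transition matrix. Let $\pi_a$ be the law of the final state of a walk that starts at $a$ and halts with probability $\rho$ before each step.
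\end{definition}

The matrix $P$ is symmetric and does not depend on the order of the adjacency lists. The vectors $\pi_a$ are the rows of the symmetric stochastic matrix $\Gamma=\rho(I-(1-\rho)P)^{-1}$. Writing $\mathbf 1_a$ for the point mass at $a$, we have
\begin{equation}\label{eq:ppr}
\pi_a(z)=\pi_z(a)=\pi_{\bar a}(\bar z),\qquad
\pi_a=\rho\mathbf 1_a+(1-\rho)\sum_{a'}P(a,a')\pi_{a'}.
\end{equation}
With $a$ uniform on $\cX$, our statistic is
\[
F(G)=\E_a\sum_{z\in\cX}\psi\bigl(\pi_a(z),\pi_a(\bar z)\bigr),\qquad\psi(x,y)=\frac{xy}{x+y+\tau}.
\]

\begin{lemma}[The statistic tests bipartiteness]\label{lem:sound}
If $G$ is bipartite, then $F(G)=0$. If $G$ is $\gamma$-far from bipartite, then $F(G)\ge\gamma/2$.
\end{lemma}

The proof is in Appendix~\ref{app:sound}. The next lemma is the source of privacy.

\begin{lemma}[Stability]\label{lem:stable}
If $G,G'$ are edge-neighbors, then $|F(G)-F(G')|\le8/(\rho dn)$.
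\end{lemma}

\begin{proof}
Let $P',\Gamma'$ be the matrices of $G'$, and let $\|\cdot\|$ be the sum of the absolute values of the entries. The matrices $P$ and $P'$ differ in four rows. Each of these has two entries that differ by $1/d$, so $\|P-P'\|=8/d$. The resolvent identity gives
\[
\Gamma-\Gamma'=\frac{1-\rho}{\rho}\,\Gamma(P-P')\Gamma'.
\]
Multiplying by a doubly stochastic matrix does not increase $\|\cdot\|$. Hence $\|\Gamma-\Gamma'\|\le8/(\rho d)$. Both partial derivatives of $\psi$ lie in $[0,1]$ for $x,y\ge0$, and each entry of $\Gamma$ occurs twice as an argument of $\psi$. Therefore $|F(G)-F(G')|\le\frac{2}{2n}\|\Gamma-\Gamma'\|\le8/(\rho dn)$.
\end{proof}

\begin{lemma}[A coin for the statistic]\label{lem:coin}
Let $\beta_0=\gamma/(4dn)$. There is an algorithm that makes $O(\sqrt{dn}\,\gamma^{-5/2}\log^3(dn/\gamma))$ queries and outputs a bit whose mean lies in $[F(G)-\beta_0,\,F(G)]$.
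\end{lemma}

\begin{proof}
Pick $a\in\cX$ uniformly, and draw $z\sim\pi_a$ with one walk. To get mean exactly $F(G)$, it suffices to output $1$ with probability
\begin{equation}\label{eq:target}
\frac{\pi_a(\bar z)}{\pi_a(z)+\pi_a(\bar z)+\tau}.
\end{equation}

Let $\theta=\sqrt{d\tau}$. We first run the push procedure of \cite{ACL06}, starting from the vectors $g=0$ and $r=\mathbf 1_a$. While some state $w$ has $x:=r(w)>\theta$, update
\[
g\gets g+\rho x\mathbf 1_w,\qquad r\gets r-x\mathbf 1_w+(1-\rho)xP(w,\cdot).
\]
By \eqref{eq:ppr}, this preserves $g,r\ge0$ and the identity $\pi_a=g+\sum_wr(w)\pi_w$. Each update costs $d$ queries and adds more than $\rho\theta$ to the mass of $g$, which is at most $1$. So the procedure ends within $d/(\rho\theta)$ queries, and then $0\le r\le\theta$. For $Y\sim\pi_z$, the symmetries in \eqref{eq:ppr} give
\[
\pi_a(z)=g(z)+\E\,r(Y),\qquad\pi_a(\bar z)=g(\bar z)+\E\,r(\bar Y).
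\]

Next we run a two-coin race as in \cite{GLR17}. Put $K=g(z)+g(\bar z)+\tau+2\theta$. In each round, draw a fresh $Y\sim\pi_z$. Output $1$ with probability $(g(\bar z)+r(\bar Y))/K$, output $0$ with probability $(g(z)+r(Y)+\tau)/K$, and otherwise continue. Given $a$ and $z$, the rounds are independent. Each outputs $1$ with probability $\pi_a(\bar z)/K$ and $0$ with probability $(\pi_a(z)+\tau)/K$. So the race outputs $1$ with probability \eqref{eq:target}. Each round ends the race with probability at least $\tau/(\tau+2\theta)$.

Finally, abort with output $0$ if the race needs more than $R$ rounds or some walk needs more than $L$ steps, where
\[
R=\lceil(1+2\theta/\tau)\ln(2/\beta_0)\rceil,\qquad L=\lceil\rho^{-1}\ln(2(R+1)/\beta_0)\rceil.
\]
This happens with probability at most $\beta_0/2+(R+1)(1-\rho)^L\le\beta_0$, and it can only lower the mean. The number of queries is at most $d/(\rho\theta)+(R+1)L$. Since $d/\theta=\theta/\tau=\sqrt{2dn/\gamma}$, the stated bound follows.
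\end{proof}

\begin{theorem}[Private bipartiteness tester]\label{thm:bip}
For every $\gamma\in(0,1]$, bipartiteness of graphs with maximum degree at most $d$ has a $\gamma$-tester that makes $O(\sqrt{dn}\,\gamma^{-7/2}\log^3(dn/\gamma))$ queries. The tester is $\eps$-edge-DP and $2d\eps$-node-DP, where
\[
\eps=O\Bigl(\frac{\log n}{\gamma^3dn}\Bigr).
\]
\end{theorem}

\begin{proof}
Toss $t=\lceil12/\gamma\rceil$ independent coins using Lemma~\ref{lem:coin}, and let $\mu$ be their common mean. Tentatively accept if all of them are $0$, and then flip the decision with probability $1/4$. The acceptance probability is
\[
\tfrac14+\tfrac12(1-\mu)^t\in[\tfrac14,\tfrac34].
\]
If $G$ is bipartite, then $\mu=0$ by Lemma~\ref{lem:sound}, and this probability is $3/4$. If $G$ is $\gamma$-far, then $\mu\ge\gamma/2-\beta_0\ge\gamma/4$, and it is at most $1/4+e^{-3}/2<1/3$.

By Lemmas~\ref{lem:stable} and~\ref{lem:coin}, the means for two edge-neighbors differ by at most $8/(\rho dn)+\beta_0\le9/(\rho dn)$. So their acceptance probabilities differ by at most $9t/(2\rho dn)$. Both outputs always have probability at least $1/4$. The tester is therefore $\eps$-edge-DP with $\eps=18t/(\rho dn)$.

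Two node-neighbors are joined by at most $d$ deletions followed by at most $d$ insertions, and every graph on this path obeys the degree bound. Group privacy gives the node guarantee.
\end{proof}

\appendix

\section{Proof of soundness for the random walk statistic}\label{app:sound}

We first use entropy, in the manner of \cite{BDKY15}, to show that walks from adjacent states have similar laws. We then round these laws to a $2$-coloring.

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
If $\pi_a(z)$ and $\pi_a(\bar z)$ are both positive, then $G$ has an odd closed walk. So $F(G)=0$ when $G$ is bipartite. Now suppose that $G$ is $\gamma$-far from bipartite.

Let $a$ be uniform and $a'\sim P(a,\cdot)$, so that $a'$ is also uniform. Put
\[
\nu_a=\sum_{w}P(a,w)\pi_w,\qquad\bar H=\E\,\Ent(\pi_a)\le\ln(2n),\qquad J=\E\,\KL(\pi_{a'}\|\nu_a).
\]
Expanding the relative entropy gives $\E\,\Ent(\nu_a)=\bar H+J$. By \eqref{eq:ppr} and concavity, $\Ent(\pi_a)\ge(1-\rho)\Ent(\nu_a)$. Hence $\bar H\ge(1-\rho)(\bar H+J)$, and so $J\le2\rho\ln(2n)$. Also $\TV(\pi_a,\nu_a)\le\rho$. Pinsker's and Jensen's inequalities now give
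\[
D:=\E\,\TV(\pi_a,\pi_{a'})\le\rho+\sqrt{J/2}\le\frac{\gamma}{100}+\frac{\gamma}{10}\le\frac\gamma8.
\]
For an edge $uv$, let $D_{uv}=\TV(\pi_{(u,0)},\pi_{(v,1)})$, which equals $\TV(\pi_{(u,1)},\pi_{(v,0)})$ by \eqref{eq:ppr}. Each edge yields four ordered pairs $(a,a')$, each of probability $1/(2dn)$. Thus $\sum_{uv\in E}D_{uv}=dnD/2$.

Take variables $Z_a\sim\pi_a$ from Lemma~\ref{lem:corr}, and fix a total order on $\cX$. Color $v$ red if $Z_{(v,0)}<Z_{(v,1)}$, and blue otherwise. The ends of an edge $uv$ receive different colors whenever
\[
Z_{(u,0)}=Z_{(v,1)},\qquad Z_{(u,1)}=Z_{(v,0)},\qquad Z_{(u,0)}\ne Z_{(u,1)}.
\]
Each of the first two conditions fails with probability at most $2D_{uv}$. Under any coupling, the third fails with probability at most
\[
\omega_u:=\sum_z\min\{\pi_{(u,0)}(z),\pi_{(u,1)}(z)\}=\sum_z\min\{\pi_{(u,0)}(z),\pi_{(u,0)}(\bar z)\}.
\]
The same holds with $u$ and $v$ exchanged. So $uv$ is monochromatic with probability at most $4D_{uv}+(\omega_u+\omega_v)/2$. Every coloring has more than $\gamma dn$ monochromatic edges. Summing over the edges, with $\bar\omega$ the average of the $\omega_u$, we obtain
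\[
\gamma<2D+\bar\omega/2.
\]

Finally, for $x,y\ge0$ not both zero,
\[
\min\{x,y\}\le\frac{2xy}{x+y}=2\psi(x,y)+\frac{2xy\,\tau}{(x+y)(x+y+\tau)}\le2\psi(x,y)+\frac\tau2.
\]
The outer inequality also holds for $x=y=0$. Summing it over the $2n$ states gives $\bar\omega\le2F(G)+n\tau=2F(G)+\gamma/2$. Therefore $\gamma<\gamma/4+F(G)+\gamma/4$, as required.
\end{proof}

\section{Impossibility of Testing below the Privacy Threshold}

The following bounds use the standard group privacy argument, with attention to the constant.

\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1/2)$ and $\Lambda=\ln(1/(2\beta))$. The following hold for testers with error $\beta$ and any number of queries.
\begin{enumerate}
\item In the dense model, suppose that some $n$-vertex graph has $\dist_\Pi(G)>\gamma_2$. Then every $\eps$-edge-DP $(\gamma_1,\gamma_2)$-tester for $\Pi$ has $\eps\ge2\Lambda/((\gamma_2-\gamma_1)n^2+3)$.
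\item In the dense model, let $1/n\le\gamma\le1/8$. Then every $\eps$-node-DP $\gamma$-tester for the property of having no edges has $\eps\ge2\Lambda/(4\gamma n+3)$.
\item In the bounded-degree model, suppose that some graph is $\gamma$-far from bipartite. Then every $\eps$-edge-DP or $\eps$-node-DP $\gamma$-tester for bipartiteness has $\eps\ge2\Lambda/(\gamma dn+2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a path of $k$ neighboring steps from a graph that must be accepted to one that must be rejected. Let $a_0,\dots,a_k$ be the acceptance probabilities along it, and choose $j$ with $a_j\ge1/2>a_{j+1}$. By group privacy,
\[
\tfrac12\le1-a_{j+1}\le e^{(j+1)\eps}\beta,\qquad\tfrac12\le a_j\le e^{(k-j)\eps}\beta.
\]
Multiplying these gives $\eps\ge2\Lambda/(k+1)$.

For the first item, take a shortest sequence of edits from $G$ to $\Pi$. The number of edits still needed drops by exactly one at each step. The part of the sequence between the values $\lfloor\gamma_1n^2\rfloor$ and $\lfloor\gamma_2n^2\rfloor+1$ is a suitable path, with $k\le(\gamma_2-\gamma_1)n^2+2$.

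For the second item, start from the empty graph and make $k=\lceil4\gamma n\rceil+1\le n$ vertices adjacent to all others, one at a time. The result has at least $k(n-1)/2\ge kn/4>\gamma n^2$ edges.

The third item is proved like the first, with $k=\lfloor\gamma dn\rfloor+1$. A shortest sequence of edits to a bipartite graph only deletes edges, so it respects the degree bound. Edge-neighbors are also node-neighbors, so the bound holds for both notions.
\end{proof}

\end{document}
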